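# SHARP GRADIENT ESTIMATES FOR GAUSSIAN DISTRIBUTION FUNCTIONS UNDER A CORRELATION BOUND: A PHASE TRANSITION IN THE PRECISION OF GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nondegenerate $s$-dimensional Gaussian distribution functions at a fixed probability level, assuming only that all correlations are at most $\rho\in[0,1)$. We determine the smallest possible norm of the gradient up to a factor $1+o(1)$ as $s\to\infty$, uniformly in $\rho$. We then find, to the same accuracy, the logarithm of the worst factor by which the standard gradient formula turns errors in function values into errors in normalized gradients. This factor stays bounded exactly when $\rho\log s$ does. It passes from subpolynomial to polynomial growth at $\rho=\log\log s/(2\log s)$, and it is of order $s$ for every fixed $\rho>0$. These worst cases are attained asymptotically by Henrion's amenable correlation matrices. As an application, we obtain the best constant in his sensitivity estimate for probabilistically constrained optimization problems.

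*Mathematics Subject Classification.* 90C15; 90C31; 60E15; 60G70.

*Key words and phrases.* Chance constraints, Gaussian distribution function, amenable correlation matrix, error amplification, Gaussian isoperimetry.

## 1. Introduction

A linear program whose right-hand side is an $s$-dimensional random vector $\xi$ is commonly modelled as

$$\min\{c^Tx\mid \mathbb P(Ax\ge\xi)\ge p\}.\tag{1}$$

For Gaussian $\xi$, standardization turns the constraint into $\Phi^R(z)\ge p$. Here $\Phi^R$ is the distribution function of $X\sim\mathcal N(0,R)$ and $R=(r_{ij})$ is a correlation matrix. Algorithms for (1) need the gradient $g=\nabla\Phi^R(z)$ at points with $\Phi^R(z)=p$. With $f$ denoting the standard normal density, it is given by the classical formula [15]

$$g_i=f(z_i)\,\pi_i,\qquad \pi_i:=\mathbb P(X_j\le z_j\ \ \forall j\ne i\mid X_i=z_i).\tag{2}$$

Each $\pi_i$ is a value of an $(s-1)$-dimensional Gaussian distribution function and can only be computed approximately.

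Henrion [8] used (2) to bound $\|g\|_\infty$ from below for $p\ge1/2$. From this he estimated the error of the normalized gradient and the sensitivity of the optimal value of (1). His results cover *amenable* matrices, those whose smallest off-diagonal entry is at least the product of the two largest. For instance, $R$ is amenable if all its off-diagonal entries lie in $[\rho^2,\rho]$. When the largest correlation is a fixed $\rho>0$, his estimates deteriorate like the exponential of a power of $s$ (Remark 2.6).

This paper determines how far the three estimates can be improved in high dimension. Fix $p\in(0,1)$ and put

$$L:=\sqrt{2\log s},\qquad\lambda:=\log(1/p).$$

For $\rho\in[0,1)$, let $\mathcal R_s(\rho)$ be the set of positive definite correlation matrices of order $s$ with $r_{ij}\le\rho$ for $i\ne j$. Negative entries are unrestricted. The following statements hold for this class as $s\to\infty$, uniformly in $\rho$.

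- The infimum of $\|g\|_\infty$ at level $p$ is $(1+o(1))D/s$. Here $D$ is the density of $\sqrt\rho\,Z+G/L$ at its $p$-quantile, for independent standard normal $Z$ and standard Gumbel $G$ (Section 2).
- If the $\pi_i$ have absolute precision $\delta$, the best linear bound on the error of the normalized gradient is $2e^{(1+o(1))k}\delta$, where $k$ solves $k=\lambda\exp\big(2\rho\sqrt{\log s\,(\log s-k)}\big)$ (Section 3).
- For solvable problems (1) with $A$ of full row rank, the best constant in the sensitivity estimate of [8] is $(1+o(1))\sqrt s/D$ (Section 4).

Amenable matrices attain all three asymptotics. Thus amenability can be dropped, and assuming it does not improve the worst case. We do not identify exact extremizers in fixed dimension, although Proposition 2.1 gives a computable lower bound for every $s$.

Several earlier results are related. Gaussian isoperimetry [4] yields the lower bound (5) below, which takes no account of $\rho$. For independent components, the $g_i$ are geometric influences in the sense of Keller, Mossel and Sen [9], who proved a lower bound of order $\sqrt{\log s}/s$. Hypercontractive influence and variance estimates for dependent Gaussian variables appear in [5, 7, 16], without the sharp constants needed here. Convolutions of Gumbel and normal laws arise for stationary sequences in [12]. Lower tails of maxima under a correlation bound are estimated from above in [11], whereas Section 3 needs estimates from below.

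We write $F$ for the standard normal distribution function, $\bar F=1-F$, $q_p=F^{-1}(p)$ and $I(p)=f(q_p)$. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and vector inequalities are componentwise. The variable $Z$ is always standard normal, and $\mathbb P(G\le x)=\exp(-e^{-x})$. Unless stated otherwise, limits refer to $s\to\infty$ with $p$ fixed, while all other data may depend on $s$. Uniform statements are proved along arbitrary sequences of data, passing to subsequences when convenient.

## 2. The smallest gradient on a level set of a Gaussian distribution function

We first list the known results to be used. The bounds $x\le f(x)/\bar F(x)\le x+1$ for $x\ge0$ show that $\bar F(x)e^{x^2/2}$ decreases and that

$$\bar F(x-h)=\bar F(x)\,e^{hx+O(|h|)}\qquad(x\ge1,\ |h|\le1).\tag{3}$$

For independent standard normal $\zeta_j$ and $\beta_s$ defined by $s\bar F(\beta_s)=1$, one has

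$$L\big(\max_{j\le s}\zeta_j-\beta_s\big)\to G\ \text{ in law},\qquad \beta_s=L+O(L^{-1}\log L).\tag{4}$$

*Log-concavity.* The function $\Phi^R$ is log-concave, as is every distribution function with a log-concave density [15]. If positive differentiable log-concave functions converge on an open interval to a positive differentiable limit, then their derivatives converge locally uniformly [17, Theorem 25.7].

*Isoperimetry* [4]. The Gaussian perimeter of a set of measure $p$ is at least $I(p)$. In particular, $\Phi^R(z)=p$ implies

$$s\|g\|_\infty\ge\sqrt s\,\|g\|\ge\textstyle\sum_ig_i\ge I(p).\tag{5}$$

If $\Lambda$ is a smooth function of a standard Gaussian vector, with distribution function $H$, the coarea formula gives, for Borel $h\ge0$,

$$\int h(u)\,I(H(u))\,du\le\mathbb E\big[h(\Lambda)\|\nabla\Lambda\|\big].\tag{6}$$

*Slepian's inequality* [18]. The value $\Phi^R(z)$ does not decrease when $R$ is replaced by an entrywise larger correlation matrix.

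*Nazarov's inequality* [6]. For a correlation matrix $S$ of order at most $s$ and $t\ge0$, one has $\Phi^S(w-t\mathbf 1)\ge\Phi^S(w)-t(L+2)$.

*Hypercontractivity* [14]. Let $Y,Y'$ be centered and jointly Gaussian, each with covariance $K$, and with cross-covariance $uK$ for some $u\in[0,1]$. Then $\mathbb P(Y\in E,\,Y'\in E)\le\mathbb P(Y\in E)^{2/(1+u)}$ for every Borel set $E$.

*The centered product inequality* [13, Lemma 4.1]. Let $X\sim\mathcal N(0,R)$ for a correlation matrix $R$. If $h_j:\mathbb R\to[0,\infty)$ are bounded and log-concave with $\mathbb E[Zh_j(Z)]=0$, then $\mathbb E\prod_jh_j(X_j)\ge\prod_j\mathbb Eh_j(Z)$. As explained in [13], this is a case of a theorem of Milman, Nakamura and Tsuji.

Our first estimate combines hypercontractivity with the martingale proof of Bobkov's inequality; see [1, 3].

**Proposition 2.1.** *Let $R\in\mathcal R_s(\rho)$ and $\Phi^R(z)=p$. Define $y_i\ge0$ by $f(y_i)=g_i$. Then*

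$$I(p)\le\sqrt\rho\,\sum_ig_i+\Big(\sum_i\bar F(y_i)\Big)^{1/2}.\tag{7}$$

*In particular, $\|g\|_\infty\ge f(y)$, where $y>0$ solves $\sqrt\rho\,sf(y)+\sqrt{s\bar F(y)}=I(p)$.*

*Proof.* Let $B$ be a standard Brownian motion in $\mathbb R^s$ and $X=R^{1/2}B_1$. For $u<1$ put

$$P_u=\mathbb P(X\le z\mid B_u),\qquad g_{i,u}=\partial P_u/\partial z_i\ge0,\qquad\Gamma_u=\textstyle\sum_ig_{i,u}.$$

These are bounded martingales on compact subintervals of $[0,1)$. Write $dP=a\cdot dB$ and $d\Gamma=b\cdot dB$. Then

$$\|a\|^2=\sum_{i,j}r_{ij}g_{i,u}g_{j,u}\le\rho\Gamma_u^2+\sum_ig_{i,u}^2.$$

Consider

$$\Psi_u:=\Big(I(P_u)^2+\rho u\Gamma_u^2+\int_0^u\sum_ig_{i,v}^2\,dv\Big)^{1/2}.$$

Since $II''=-1$, Itô's formula shows that the drift of $\Psi^2$ is at least $d:=I'^2\|a\|^2+\rho u\|b\|^2$. Its martingale part is $2(II'a+\rho u\Gamma b)\cdot dB$. By the Cauchy–Schwarz inequality, $\|II'a+\rho u\Gamma b\|^2\le\Psi^2d$. Hence $\Psi$ has nonnegative drift and is a submartingale. As $u\to1$, $P_u$ tends to an indicator, so $\mathbb EI(P_u)\to0$. We obtain

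$$I(p)\le\sqrt\rho\sum_ig_i+\Big(\sum_i\int_0^1\mathbb Eg_{i,u}^2\,du\Big)^{1/2}.$$

Let $X'$ be a conditionally independent copy of $X$ given $B_u$. The density of $(X_i,X_i')$ at $(x,x)$ is

$$\phi_u(x)=\frac{e^{-x^2/(1+u)}}{2\pi\sqrt{1-u^2}}.$$

The residual vectors $(X_j-r_{ij}X_i)_j$ and $(X_j'-r_{ij}X_i')_j$ are independent of $(X_i,X_i')$, and their cross-covariance is $u$ times their covariance. Differentiating $\mathbb P(X\le z,X'\le z')$ in $z_i$ and $z_i'$ at $z'=z$ and applying hypercontractivity gives

$$\mathbb Eg_{i,u}^2\le\phi_u(z_i)\,\pi_i^{2/(1+u)}=\phi_u(y_i).$$

The derivative of the bivariate normal distribution function with respect to the correlation is its density. Therefore $\int_0^1\phi_u(y_i)\,du=F(y_i)-F(y_i)^2\le\bar F(y_i)$, which proves (7). The last assertion follows because $f$ and $\bar F$ decrease on $[0,\infty)$. □

Estimate (7) will turn out to be asymptotically sharp when $\rho\log s\to\infty$. Smaller correlations require finer information, which we prepare in two lemmas. The first adapts Mulgund's tilting argument [13, Section 5] to unequal thresholds.

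**Lemma 2.2.** *For each $\varepsilon>0$ there is $u_0$ such that*

$$\Phi^S(u)\ge\exp\Big(-(1+\varepsilon)\sum_j\bar F(u_j)\Big)$$

*for every positive definite correlation matrix $S$, of any order, and every $u\ge u_0\mathbf 1$.*

*Proof.* For $y\in\mathbb R$ put $\theta=f(y)/F(y)$ and $v=y+\theta$. We use the following one-dimensional facts [13, Section 5.2]. The map $y\mapsto v$ is an increasing bijection onto $(0,\infty)$. The function $h_v(x)=e^{\theta x}1_{\{x\le v\}}$ satisfies $\mathbb E[Zh_v(Z)]=0$. Finally,

$$\psi(v):=\log\mathbb Eh_v(Z)=\log F(y)+\theta^2/2$$

is negative, has derivative $\psi'(v)=\theta$, and tends to $-\infty$ as $v\to0$.

For $u>0$, the function $\sum_j\psi(v_j)-\frac12(v-u)^TS^{-1}(v-u)$ therefore has a maximizer $v>0$. It satisfies $v-u=S\theta$ with $\theta_j=\psi'(v_j)$. A Gaussian change of measure and the product inequality give

$$e^{\theta^TS\theta/2}\,\Phi^S(u)=\mathbb E\prod_jh_{v_j}(Y_j)\ge e^{\sum_j\psi(v_j)},\qquad Y\sim\mathcal N(0,S).$$

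Thus $\log\Phi^S(u)$ is at least the maximal value, and hence at least $\sum_j\psi(u_j)$. As $v\to\infty$ we have $y\theta\to0$, so $-\psi(v)\le-\log F(y)=(1+o(1))\bar F(v)$ by (3). □

The next two results concern the range

$$0\le\rho=O(L^{-2}\log L).\tag{8}$$

We split off a small independent copy of the Gaussian vector, a device familiar from the theory of extremes (e.g., [2]). Part (c) below remains informative when the probability tends to zero, which is essential in Section 3.

**Lemma 2.3.** *Assume (8). Let $Y\sim\mathcal N(0,S)$, where $S$ is a positive definite correlation matrix of order at most $s$. Suppose that its off-diagonal entries are at most $\rho$ after deletion of at most four exceptional indices. Let $w\ge\frac12L^{0.9}\mathbf 1$ satisfy $\Phi^S(w)\ge p/2$, and put*

$$U_j=\sqrt L\,w_j-\sqrt{L-1}\,Y_j,\qquad\Lambda_t=\sum_je^{t\min(w_j,L)}\bar F(U_j).$$

*Then, uniformly in $|t|\le L^{-0.9}$:*

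*(a) $\mathbb E\Lambda_0=\sum_j\bar F(w_j)\le\exp O(1+\rho L^2)$;*

*(b) $\Phi^S(w-t\mathbf 1)=\mathbb Ee^{-\Lambda_t}+o(1)$;*

*(c) $\Phi^S(w-t\mathbf 1)\ge\big(\Phi^S(w)-o(1)\big)^{\exp(Lt)}$ if $t\ge0$.*

*Proof.* If $Y'$ is an independent copy of $Y$, then $\sqrt{1-1/L}\,Y+Y'/\sqrt L$ has the law of $Y$. With $h:=t\sqrt L$, this gives

$$\mathbb E\bar F(U_j)=\bar F(w_j),\qquad\Phi^S(w-t\mathbf 1)=\mathbb E\,\Phi^S(U-h\mathbf 1).\tag{9}$$

For any vector $u$ and any set $\mathcal J$ of nonexceptional indices, Slepian's inequality yields

$$\Phi^S(u)\le\mathbb E\exp\Big(-\sum_{j\in\mathcal J}\bar F\Big(\frac{u_j+\sqrt\rho Z}{\sqrt{1-\rho}}\Big)\Big).\tag{10}$$

Take $u=w$ and choose $c_0$ with $\bar F(c_0)=p/4$. Since $\Phi^S(w)\ge p/2$, the sum in (10) at $Z=c_0$ is at most $\log(4/p)$. For $w_j\le L$, (3) shows that its $j$-th term differs from $\bar F(w_j)$ by a factor $\exp O(L\sqrt\rho+\rho L^2)$. The exceptional indices and those with $w_j>L$ contribute $o(1)$ to $\sum_j\bar F(w_j)$. This proves (a). In particular, the sum is at most $L^{O(1)}$.

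Call an index $j$ *regular* if it is not exceptional, $w_j\le L+1$, and $|U_j-w_j/\sqrt L|\le L^{0.1}$. For regular $j$ and large $s$,

$$L^{0.3}\le U_j\le(1+o(1))\sqrt L.\tag{11}$$

We claim that

$$T:=\sum_{j\text{ not regular}}f(U_j)\,e^{L^{-0.4}|U_j|}\quad\text{satisfies}\quad\mathbb ET\le e^{-L^{0.2}/4}\tag{12}$$

for large $s$. Multiplying Gaussian densities shows that, for $\chi\ge0$,

$$\mathbb E[f(U_j)\chi(U_j)]=L^{-1/2}f(w_j)\,\mathbb E\chi\big(w_j/\sqrt L+\sqrt{1-1/L}\,Z\big).$$

The exceptional indices and those with $w_j>L+1$ therefore contribute $O(e^{-L+2L^{0.1}})$ to $\mathbb ET$. For every other index, failure of regularity forces $|Z|>L^{0.1}$ on the right-hand side. By (a), these indices contribute at most $L^{O(1)}e^{2L^{0.1}-L^{0.2}/3}$. This proves (12).

Moreover,

$$\sum_j\mathbb P(U_j\le0)\le\sum_j\bar F(w_j)e^{-w_j^2/(2L)}\le L^{O(1)}e^{-L^{0.8}/8}.$$

Hence the event $\Omega=\{U>0,\ T\le e^{-2L^{0.1}}\}$ has probability $1-o(1)$. On $\Omega$, $\min_jU_j\to\infty$ uniformly, by (11) and the bound on $T$.

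Since $|h|\le L^{-0.4}$, (3) gives, for regular $j$,

$$\bar F(U_j-h)=\bar F(U_j)\exp\big(t\min(w_j,L)+O(L^{-0.3})\big).$$

On $\Omega$, the other indices contribute at most $T$ to $\sum_j\bar F(U_j-h)$ and at most $e^{L^{0.1}}T$ to $\Lambda_t$. Thus, uniformly on $\Omega$,

$$\sum_j\bar F(U_j-h)=(1+o(1))\Lambda_t+o(1),$$

whether the sum runs over all indices or only over the regular ones. Lemma 2.2 and (9) now provide numbers $\varepsilon_s\ge0$ with $\varepsilon_s\to0$ such that

$$\Phi^S(w-t\mathbf 1)\ge(1-\varepsilon_s)\,\mathbb E\big[1_\Omega\,e^{-(1+\varepsilon_s)\Lambda_t}\big].\tag{13}$$

For the reverse bound, fix a realization in $\Omega$ and apply (10) to $u=U-h\mathbf 1$ and the regular indices. If $|Z|\le L^{0.1}$, the arguments in (10) differ from $u_j$ by $o(L^{-1/2})$. By (3) and (11), this changes each term by a factor $1+o(1)$. Hence

$$\Phi^S(U-h\mathbf 1)\le e^{-(1-o(1))\Lambda_t}+o(1)\quad\text{on }\Omega.$$

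Since $\sup_{x\ge0}|e^{-(1+\varepsilon)x}-e^{-x}|\to0$ as $\varepsilon\to0$, assertion (b) follows.

For $t\ge0$ we have $\Lambda_t\le e^{Lt}\Lambda_0$. By Jensen's inequality, the right-hand side of (13) is at least

$$(1-\varepsilon_s)\big(\mathbb E[1_\Omega e^{-\Lambda_0}]\big)^{(1+\varepsilon_s)\exp(Lt)}.$$

Together with (b) at $t=0$, this proves (c). □

We can now bound the conditional probabilities in (2).

**Proposition 2.4.** *Assume (8), $R\in\mathcal R_s(\rho)$ and $\Phi^R(z)=p$. Let $z_i\le L$, and suppose that $z_i\le L^{0.9}$ or $z\ge L^{0.9}\mathbf 1$. Then, uniformly in such $i$,*

$$\log(1/\pi_i)\le(1+o(1))\,\lambda\,e^{\rho Lz_i}.$$

*Proof.* For $j\ne i$ write $r_j=r_{ij}$ and $w_j(x)=(z_j-r_jx)/\sqrt{1-r_j^2}$. Let $S$ be the conditional correlation matrix of $(X_j)_{j\ne i}$ given $X_i$. Then $z_i\ge q_p$, and

$$\pi_i=\Phi^S(w(z_i)),\qquad p=\int_{-\infty}^{z_i}\Phi^S(w(x))f(x)\,dx.$$

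Consequently some $x_0\in[-\sqrt L,z_i]$ satisfies $\Phi^S(w(x_0))\ge p-\bar F(\sqrt L)$. Put

$$t=\frac{\rho\,(z_i+\sqrt L)}{\sqrt{1-\rho^2}},\qquad w=w(z_i)+t\mathbf 1.$$

Because $r_j\le\rho$, we have $w\ge w(x_0)$. Thus

$$\Phi^S(w)\ge p-o(1),\qquad\pi_i=\Phi^S(w-t\mathbf 1),\qquad Lt=\rho Lz_i+o(1).$$

If $z_i\le L^{0.9}$, then $Lt\to0$, and Nazarov's inequality gives $\pi_i\ge p-o(1)$, as required.

Otherwise $z\ge L^{0.9}\mathbf 1$. Then $w\ge\frac12L^{0.9}\mathbf 1$ and $0\le t\le L^{-0.9}$ for large $s$. Declare $j$ exceptional if $r_j<-1/2$, and let $m$ be the number of such indices. The Cauchy–Schwarz inequality, applied to $X_i$ and the sum of the exceptional components, gives $m^2/4\le m+\rho m^2$. Hence $m\le4$ for large $s$. For distinct nonexceptional $j,l$,

$$S_{jl}=\frac{r_{jl}-r_jr_l}{\sqrt{(1-r_j^2)(1-r_l^2)}}\le\frac{3\rho/2}{3/4}=2\rho.$$

Lemma 2.3(c), with $2\rho$ in place of $\rho$, completes the proof. □

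Let $\kappa_2(s,p,\rho)$ and $\kappa_\infty(s,p,\rho)$ be the infima of $\|\nabla\Phi^R(z)\|$ and $\|\nabla\Phi^R(z)\|_\infty$ over all $R\in\mathcal R_s(\rho)$ and $z$ with $\Phi^R(z)=p$. For independent $Z$ and $G$, denote by $J_\sigma(p)$ the density of $\sigma Z+G$ at its $p$-quantile. The quantity $D$ from the introduction is

$$D=D(s,p,\rho)=L\,J_{L\sqrt\rho}(p).$$

**Theorem 2.5.** *Fix $p\in(0,1)$. As $s\to\infty$, uniformly in $\rho\in[0,1)$,*

$$\kappa_\infty=(1+o(1))\frac Ds,\qquad\kappa_2=(1+o(1))\frac D{\sqrt s}.$$

*Both values are attained asymptotically when all correlations equal $\rho$ and $z$ is a multiple of $\mathbf 1$. Moreover, $D\sim Lp\log(1/p)$ if $\rho\log s\to0$, and $D\sim I(p)/\sqrt\rho$ if $\rho\log s\to\infty$.*

*Proof.* We may assume that $L\sqrt\rho\to\sigma\in[0,\infty]$. Write $\Gamma=\sum_ig_i$.

*Step 1: the example.* Here all $g_i$ coincide, and $\Gamma$ is the density of $M=\sqrt\rho Z+\sqrt{1-\rho}\max_j\zeta_j$ at its $p$-quantile. Put $\omega=\sqrt\rho+1/L$ and $\alpha=\lim\sqrt\rho/\omega$. By (4), both $(M-\sqrt{1-\rho}\,\beta_s)/\omega$ and $(\sqrt\rho Z+G/L)/\omega$ converge in law to $\alpha Z+(1-\alpha)G$. Their distribution functions are log-concave, so their densities converge locally uniformly. It follows that $\Gamma\sim D$, and that

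$$D\sim LJ_\sigma(p)\quad(\sigma<\infty),\qquad D\sim I(p)/\sqrt\rho\quad(\sigma=\infty).$$

Since $J_0(p)=p\log(1/p)$, this proves the upper bounds and the last assertion. It also shows that $D=O(L)$.

For the lower bounds, take arbitrary admissible $R$ and $z$. In view of (5), we may assume

$$\sqrt s\,\|g\|\le D=O(L),\tag{14}$$

and it suffices to prove $\Gamma\ge(1-o(1))D$.

*Step 2: $\sigma=\infty$.* By (14), the numbers $y_i$ in Proposition 2.1 are eventually at least $L/2$. Hence $\sum_i\bar F(y_i)\le2\Gamma/L\le2D/L\to0$. Now (7) gives $\sqrt\rho\,\Gamma\ge I(p)-o(1)$.

*Step 3: $\sigma<\infty$, passage to a limit.* If some $z_i\le L^{0.9}$, Proposition 2.4 gives $g_i\ge(p-o(1))f(L^{0.9})$, contradicting (14). So $z\ge L^{0.9}\mathbf 1$. The same proposition now provides $c_1>0$ with $g_i\ge c_1f(z_i)$ whenever $z_i\le L$. Therefore

$$\sum_{z_i<L-1}\bar F(z_i)\le\sum_{z_i<L-1}f(z_i)\le\frac{\|g\|^2}{c_1^2f(L-1)}=O(L^2e^{-L}).$$

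Apply Lemma 2.3 with $S=R$ and $w=z$, and write $\Lambda=\Lambda_0$. Then $\mathbb E\Lambda=O(1)$. By (9) and the last display, $\mathbb E|\Lambda_{-x/L}-e^{-x}\Lambda|\to0$ for each fixed $x$. Thus

$$\Phi^R(z+x\mathbf 1/L)=\mathbb E\exp(-e^{-x}\Lambda)+o(1).$$

Represent the law of $\Lambda$ as that of $Q_s(Z)$ with $Q_s$ nondecreasing. By Markov's inequality the $Q_s$ are locally uniformly bounded. Along a subsequence they therefore converge pointwise to a nondecreasing function $Q\ge0$. Log-concavity in $x$ allows us to differentiate the limit at $x=0$, so

$$\mathbb Ee^{-Q(Z)}=p,\qquad\Gamma/L\to\mathbb E\big[Q(Z)e^{-Q(Z)}\big].\tag{15}$$

*Step 4: a growth bound for $Q$.* Write $Y_j=\langle v_j,\zeta\rangle$ with a standard Gaussian vector $\zeta$ and linearly independent unit vectors $v_j$. As a function of $\zeta$, $\Lambda$ has the nonvanishing gradient $\sqrt{L-1}\sum_jf(U_j)v_j$. The correlation bound gives

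$$\|\nabla\Lambda\|\le\sqrt{\rho L}\sum_jf(U_j)+\Big(L\sum_jf(U_j)^2\Big)^{1/2}.$$

By (11) and the definition of $T$,

$$\sum_jf(U_j)\le(1+o(1))\sqrt L\,\Lambda+T,\qquad\sum_jf(U_j)^2\le2\sqrt L\,f(L^{0.3})\Lambda+T.$$

In view of (12), we conclude that $\|\nabla\Lambda\|\le\sigma\Lambda+V$, where $V\ge0$ and $\mathbb EV\to0$.

The distribution function $H$ of $\Lambda$ is continuous and strictly increasing on the range of $\Lambda$, and $H(Q_s(y))=F(y)$. For $y<y'$, apply (6) to the indicator of $(Q_s(y),Q_s(y'))$ divided by $I\circ H$. This gives

$$Q_s(y')-Q_s(y)\le\sigma\int_y^{y'}Q_s(v)\,dv+\frac{\mathbb EV}{\min_{[y,y']}f}.$$

Letting $s\to\infty$ and using Gronwall's inequality shows that $Q(y)e^{-\sigma y}$ is nonincreasing.

*Step 5: comparison.* We finish with a single-crossing argument of the kind used for dispersive orders [10]. Choose $Q^*(y)=c^*e^{\sigma y}$ with $\mathbb Ee^{-Q^*(Z)}=p$. Then $J_\sigma(p)=\mathbb E[Q^*(Z)e^{-Q^*(Z)}]$.

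The function $d=e^{-Q}-e^{-Q^*}$ has Gaussian mean zero. Since $Q/Q^*$ is nonincreasing, there is $y_0$ such that $d\le0$ to the left of $y_0$ and $d\ge0$ to the right. Concavity of $v\mapsto-v\log v$ gives $Qe^{-Q}-Q^*e^{-Q^*}\ge(Q-1)d$. Consequently

$$\mathbb E\big[Q(Z)e^{-Q(Z)}\big]-J_\sigma(p)\ge\mathbb E\big[(Q(Z)-Q(y_0))\,d(Z)\big]\ge0.$$

Together with (15), this completes the proof. □

**Remark 2.6.** Let the largest correlation be a fixed $\rho\in(0,1)$. The lower bound of [8, Theorem 2.7] contains a product of $s-1$ factors $F\big(\tau^{(j)}\sqrt{(1-\rho)/(1+\rho)}\big)$. Here $\tau^{(j)}$ is the $p$-quantile of a maximum of $j\le s$ standard normal variables, so $\tau^{(j)}\le L$ for large $s$. The product is therefore at most $\exp(-s^{2\rho/(1+\rho)-o(1)})$. Its reciprocal enters the precision and sensitivity estimates of [8]. By Theorem 2.5, the best lower bound is $(1+o(1))I(p)/(s\sqrt\rho)$.

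## 3. Worst-case precision of normalized gradients

Suppose that (2) is evaluated with approximations satisfying $|\hat\pi_i-\pi_i|\le\delta$, and that the resulting vector $\hat g$, with $\hat g_i=f(z_i)\hat\pi_i$, is nonzero. Following [8], we measure its error by

$$\operatorname{err}:=\Big\|\frac g{\|g\|_\infty}-\frac{\hat g}{\|\hat g\|_\infty}\Big\|_\infty.$$

As observed there, the triangle inequality gives

$$\operatorname{err}\le2\delta\,\frac{\max_if(z_i)}{\|g\|_\infty}.\tag{16}$$

Let $C=C(s,p,\rho)$ be the smallest constant such that $\operatorname{err}\le2C\delta$ for all $R\in\mathcal R_s(\rho)$, all $z$ with $\Phi^R(z)=p$, all $\delta>0$ and all such approximations. From (5) and (16) we get

$$C\le s\,f(0)/I(p).\tag{17}$$

For independent components, [8, Corollary 3.1] gives the constant $1/p$. The following theorem describes the whole range between these two behaviors.

For $\log s>\lambda$, let $k\in(0,\log s)$ be the solution of

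$$k=\lambda\exp\Big(2\rho\sqrt{\log s\,(\log s-k)}\Big).\tag{18}$$

It is unique because the right-hand side is nonincreasing in $k$.

**Theorem 3.1.** *Fix $p\in(0,1)$. As $s\to\infty$, uniformly in $\rho\in[0,1)$,*

$$\log C(s,p,\rho)=(1+o(1))\,k.$$

*The same holds if only amenable matrices are admitted in the definition of $C$.*

*Proof.* Put $b=\sqrt{L^2-2k}$, so that

$$k=\lambda e^{\rho Lb},\qquad s\,e^{-b^2/2}=e^k.\tag{19}$$

We first assume (8). If $k\le L^2/4$, then $b\ge L/\sqrt2$. Otherwise $\rho Lb\ge\log L$ for large $s$. In both cases $b\ge c_2L$ for some constant $c_2>0$.

*Step 1: the upper bound.* Let $i$ minimize $|z_i|$. All $z_j$ are at least $q_p$. Hence, if $z_i>L^{0.9}$ and $s$ is large, $z_i$ is the smallest component of $z$. The union bound $1-p\le s\bar F(z_i)$ then gives $z_i\le L$. So Proposition 2.4 applies to $i$ in every case. By (2) and (5),

$$\frac{\max_jf(z_j)}{\|g\|_\infty}\le\min\Big\{\frac1{\pi_i},\ \frac{sf(z_i)}{I(p)}\Big\}.$$

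If $z_i\le b+1$, then $\log(1/\pi_i)\le(1+o(1))k$, because $\rho L\to0$. If $z_i>b+1$, the second term is at most $e^{k-b}/I(p)\le e^k$. Now (16) proves the upper bound.

*Step 2: an amenable example.* Passing to a subsequence, we may assume that $\rho L^2$ is bounded or tends to infinity. Put $m=2$ in the first case and $m=1$ in the second. Let $X_1,\dots,X_m$ be jointly Gaussian and standard normal, with correlation $\rho$ if $m=2$. Define

$$W=\frac{\rho\,(X_1+\dots+X_m)}{1+(m-1)\rho},\qquad X_j=W+\nu\zeta_j\quad(m<j\le s).$$

Here $\nu^2=1-\operatorname{Var}W$, and the $\zeta_j$ are standard normal and independent of each other and of $X_1,\dots,X_m$. All correlations involving one of the first $m$ components equal $\rho$. The others equal $\operatorname{Var}W$, which is $\rho^2$ or $2\rho^2/(1+\rho)$. Thus all correlations lie in $[\rho^2,\rho]$, and $R\in\mathcal R_s(\rho)$ is amenable.

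For $a\in[\sqrt L,2L]$, put $z_j=a$ for $j\le m$ and $z_j=\nu\tau$ for $j>m$. For large $s$, the condition $\Phi^R(z)=p$ determines $\tau$ as a continuous function of $a$. The first $m$ constraints fail with probability $o(1)$, and $LW\to0$ in probability. Hence (4) gives $L(\tau-\beta_s)\to-\log\lambda$, uniformly in $a$. Since $(1-\nu^2)L^2\to0$, we obtain

$$s\bar F(\tau)\to\lambda,\qquad\tau=L+O(L^{-1}\log L),\qquad g_s\le f(\nu\tau)=O(L/s).\tag{20}$$

By symmetry, every component of $g$ equals $g_1$ or $g_s$. At $a=\sqrt L$, Proposition 2.4 gives $g_1\ge(p-o(1))f(\sqrt L)>g_s$. At $a=2L$ we have $g_1\le s^{-4}$, so $g_1<g_s$ by (5). We may therefore fix $a$ such that *all components of $g$ are equal*.

*Step 3: the conditional probability is small.* We claim that

$$\log(1/\pi_1)\ge(1-o(1))\,\lambda e^{\rho La}.\tag{21}$$

For $m=1$,

$$\pi_1=F(\tau-\rho a/\nu)^{s-1}\le\exp\big(-(s-1)\bar F(\tau-\rho a/\nu)\big),$$

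and (21) follows from (3) and (20). For $m=2$, conditionally on $X_1=a$, the variable $W$ has mean $\rho a$ and standard deviation at most $\rho=o(1/L)$. Hence

$$\pi_1\le\mathbb E\big[F(\tau-W/\nu)^{s-2}\mid X_1=a\big]=\exp(-\lambda e^{\rho La})+o(1).$$

This implies (21), because $\rho La$ is bounded in this case.

If $a\ge b-1$, then (19) and (21) give $\log(1/\pi_1)\ge(1-o(1))k$. If $a<b-1$, the same conclusion follows from $g_1=g_s$ and (20):

$$\frac1{\pi_1}=\frac{f(a)}{g_s}\ge\frac{s\,f(b-1)}{O(L)}=\frac{e^{k+b}}{O(L)}\ge e^k.$$

*Step 4: the error occurs.* Take $\hat\pi_1=\pi_1+\delta$ and, if $m=2$, $\hat\pi_2=\pi_2-\delta$. Leave all other values exact. Because the components of $g$ are equal,

$$\operatorname{err}=\frac{m\delta}{\pi_1+\delta}.$$

Letting $\delta\to0$ gives $C\ge m/(2\pi_1)$. When $m=1$ we have $k\to\infty$, so the factor $1/2$ is immaterial. This proves the theorem under (8).

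*Step 5: larger correlations.* For $\rho=\vartheta\log\log s/(2\log s)$ with fixed $\vartheta>0$, condition (8) holds and (18) becomes

$$k=\lambda\,(\log s)^{\vartheta\sqrt{1-k/\log s}}.\tag{22}$$

Let $\vartheta>1$. A limit point $\alpha$ of $k/\log s$ cannot be zero, since (22) would then force $k>\log s$. Taking logarithms in (22) gives $\vartheta\sqrt{1-\alpha}=1$. Thus

$$k/\log s\to1-\vartheta^{-2}.\tag{23}$$

It remains to treat sequences with $\rho L^2/\log L\to\infty$. Here $\rho Lb=\log(k/\lambda)=O(\log L)$ gives $b=o(L)$, and so $k\sim\log s$. The upper bound follows from (17). For the lower bound, note that $C$ is nondecreasing in $\rho$, with or without the restriction to amenable matrices. By (23), $\liminf\log C/\log s\ge1-\vartheta^{-2}$ for every $\vartheta>1$. Let $\vartheta\to\infty$. □

**Corollary 3.2.** *Fix $p\in(0,1)$, and let $\rho\in[0,1)$ depend on $s$.*

*(i) $C$ is bounded if and only if $\rho\log s$ is bounded. If $\rho\log s\to\gamma<\infty$, then $C\to p^{-\exp(2\gamma)}$.*

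*(ii) If $\rho=\vartheta\log\log s/(2\log s)$ with fixed $\vartheta$, then*

$$C=\begin{cases}\exp\big((\lambda+o(1))(\log s)^{\vartheta}\big),&0<\vartheta<1,\\[2pt] s^{\,1-\vartheta^{-2}+o(1)},&\vartheta>1.\end{cases}$$

*Proof.* Part (i) is read off from (18). For $\vartheta<1$, (22) gives $k\le\lambda(\log s)^\vartheta$. Hence $k\log\log s/\log s\to0$, and (22) yields $k\sim\lambda(\log s)^\vartheta$. For $\vartheta>1$, use (23). □

For fixed $\rho>0$, a simpler choice of $z$ shows that the order in (17) is exact. It also exhibits the source of the error.

**Example 3.3.** Fix $\rho\in(0,1)$ and $a>q_p$. Take the amenable model $X_j=\rho X_1+\nu\zeta_j$ for $j\ge2$, with $\nu^2=1-\rho^2$. Put $z_1=a$ and $z_j=\nu\beta_s+x$ for $j\ge2$. By (4),

$$\Phi^R(z)\to F(\min\{a,x/\rho\}).$$

The level $p$ is therefore reached at $x=\rho q_p+o(1)$. By log-concavity, $(s-1)g_s\to I(p)/\rho$ at this point. On the other hand, for some $c_3>0$,

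$$\pi_1=F\big(\beta_s-\rho(a-q_p)/\nu+o(1)\big)^{s-1}\le\exp(-e^{c_3L})=o(1/s).$$

Thus the other constraints make the first one almost redundant, although its weight $f(a)$ in (2) stays constant. Adding a sufficiently small $\delta$ to $\pi_1$ produces $\operatorname{err}=f(a)\delta/g_s$. Letting first $s\to\infty$ and then $a\downarrow q_p$, we obtain

$$\liminf_{s\to\infty}\ C(s,p,\rho)/s\ge\rho/2.$$

## 4. The best constant in the sensitivity estimate for optimal values

Let $\varphi(\eta)$ be the optimal value of (1) when $\xi$ is replaced by a random vector $\eta$ with distribution function $F_\eta$. Denote the Kolmogorov distance by $\Delta(\xi,\eta)=\sup_x|F_\xi(x)-F_\eta(x)|$. The maximal increasing slope studied in [8] is

$$|\nabla^+\varphi(\xi)|=\limsup_{0<\Delta(\xi,\eta)\to0}\frac{[\varphi(\eta)-\varphi(\xi)]_+}{\Delta(\xi,\eta)}.$$

Consider all solvable problems (1) in which $c\ne0$, $A$ has full row rank, and $\xi\sim\mathcal N(\mu,\Sigma)$ has its correlation matrix in $\mathcal R_s(\rho)$. Let $N(s,p,\rho)$ be the smallest constant such that all of them satisfy

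$$|\nabla^+\varphi(\xi)|\le N\,\|c\|\,\big\|A^T(AA^T)^{-1}\big\|_2\,\max_i\sqrt{\Sigma_{ii}}.$$

Corollaries 4.4 and 4.5 of [8] are estimates of this form.

**Theorem 4.1.** *For all $s\ge2$, $p\in(0,1)$ and $\rho\in[0,1)$, one has $N=1/\kappa_2$. Consequently, for fixed $p$ and $s\to\infty$, uniformly in $\rho$,*

$$N(s,p,\rho)=(1+o(1))\,\frac{\sqrt s}{D(s,p,\rho)}.$$

*In particular, $N\sim\sqrt{\rho s}/I(p)$ if $\rho\log s\to\infty$.*

*Proof.* The upper bound is the argument of [8, Proposition 4.2], carried out with the Euclidean norm. At a solution $\bar x$ the constraint is active. Hence $h=\nabla F_\xi(A\bar x)$ satisfies $\|h\|\ge\kappa_2/\max_i\sqrt{\Sigma_{ii}}$. For

$$x_t=\bar x+tA^T(AA^T)^{-1}h/\|h\|$$

we have $F_\xi(Ax_t)=p+t\|h\|+o(t)$ as $t\to0$. So, as $\Delta(\xi,\eta)\to0$, the point $x_t$ is feasible for $\eta$ with some $t=(1+o(1))\Delta(\xi,\eta)/\|h\|$. Its additional cost is at most $t\|c\|\,\|A^T(AA^T)^{-1}\|_2$. This proves $N\le1/\kappa_2$.

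Conversely, let $R\in\mathcal R_s(\rho)$, $\Phi^R(z)=p$ and $g=\nabla\Phi^R(z)$. Take $\xi\sim\mathcal N(0,R)$ and $c=g/\|g\|$, and let $A$ be the identity. Log-concavity gives

$$c^T(x-z)\ge\frac p{\|g\|}\log\frac{\Phi^R(x)}p\qquad\text{for all }x.\tag{24}$$

In particular, $z$ solves (1).

For small $\varepsilon>0$, obtain the law of $\eta$ from that of $\xi$ by removing mass $\varepsilon$ from $\{x\le q_p\mathbf 1\}$ and placing it at $z+\mathbf 1$. Then $0<\Delta(\xi,\eta)\le\varepsilon$.

Let $x$ be feasible for $\eta$. If $x\ge z+\mathbf 1$, then $c^T(x-z)\ge1$. Otherwise $\Phi^R(x)\ge F_\eta(x)\ge p$, which implies $x\ge q_p\mathbf 1$. Hence $\Phi^R(x)=F_\eta(x)+\varepsilon\ge p+\varepsilon$. By (24),

$$\varphi(\eta)-\varphi(\xi)\ge\min\Big\{1,\ \frac{p\log(1+\varepsilon/p)}{\|g\|}\Big\}.$$

Letting $\varepsilon\to0$ gives $|\nabla^+\varphi(\xi)|\ge1/\|g\|$, and therefore $N\ge1/\kappa_2$. The asymptotic formulas follow from Theorem 2.5. □

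By the same theorem, the equicorrelated matrix, which is amenable, attains this constant asymptotically.
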